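\documentclass[final,conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\Hb}{\mathsf{H}}
\newcommand{\Sb}{\mathsf{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{The Worst-Case Throughput of Overlay Routing\\ with Overlapping Tunnels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An overlay network decides when packets enter its tunnels, but not how the legacy nodes inside them order their queues. Paschos and Modiano showed that this costs no throughput when tunnels do not overlap, whatever work-conserving discipline those nodes use. They left the overlapping case open. We determine its cost for wired slotted networks whose tunnels have at most $d$ links, each of capacity at least $R$ packets per slot. In the worst case over networks and work-conserving disciplines, the best overlay policy attains a fraction $\Theta(\log d/d)$ of the multicommodity flow region if $R=1$, and $\Theta(d^{-1/R})$ if $R\ge2$. The constants are absolute. The upper bounds use a discipline built for the purpose and hold against every injection sequence. The lower bounds are attained by a centralized policy that knows nothing about the interior of the tunnels except $d$. We also give a network of four tunnels in which fixed strict priorities already make part of the flow region unattainable.
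\end{abstract}

\section{Introduction}

Overlays bring dynamic routing to networks in which most nodes cannot be reprogrammed. A few nodes, the \emph{routers}, choose where and when to send packets. The other nodes, the \emph{forwarders}, pass them along fixed paths called \emph{tunnels}. The natural benchmark is the \emph{flow region}: the arrival rates that a multicommodity flow over the tunnels can carry within the physical link capacities.

Paschos and Modiano \cite{PM} proved that a threshold version of backpressure \cite{TE} attains this benchmark when tunnels do not overlap. Their theorem lets the forwarders use any work-conserving discipline. This matters because the forwarders may belong to another operator. They posed the analysis of overlapping tunnels as an open problem.

A heuristic for the general case was proposed in \cite{JPSM}. Rai, Singh and Modiano \cite{RSM} gave a counterexample to it, together with a throughput optimal policy for forwarders whose discipline is universally stable. Liang and Modiano \cite{LM} learn the behavior of uncontrollable nodes and compete with the best policy for that behavior. These works leave open whether careful timing at the routers can compensate for arbitrary scheduling at the forwarders. \emph{We show that it cannot, and we find the order of the worst-case loss.}

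Suppose that tunnels have at most $d$ links and that each link carries at least $R$ packets per slot. The fraction of the flow region that can be guaranteed, over all such networks and all work-conserving disciplines, is $\Theta(\log d/d)$ for $R=1$ and $\Theta(d^{-1/R})$ for $R\ge2$. Thus the insensitivity found in \cite{PM} survives, up to a constant factor, exactly when $R=\Omega(\log d)$. With unit capacities the loss is unbounded even if no link belongs to more than two tunnels. It is caused by the indivisibility of packets: divisible traffic, injected at constant feasible rates, would never form a queue.

Work-conserving networks have long been known to be unstable below capacity. In the examples of Kumar and Seidman \cite{KS} and Rybko and Stolyar \cite{RS}, classes at different servers exclude one another and form a virtual station \cite{DV}. Those examples use class-dependent service times, whereas here a link treats all packets as equally long. For equal packets, adversarial queueing theory gives unstable examples \cite{BKRSW,AAFLLK}, but the injections are chosen to cause the instability. Andrews and Slivkins \cite{AS} obtain oscillations for a family of TCP-like controls. The lower bounds of \cite{LMR,CKMP} concern finite sets of packets. Our upper bounds apply when the injections are chosen to \emph{avoid} congestion, with full knowledge of the network and over an unlimited horizon.

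On the positive side, Lotker, Patt-Shamir and Ros\'en \cite{LPR} proved that every work-conserving discipline is stable at load $1/(d+1)$. We show that control of the injections improves this order by a factor $\log d$, and for unit capacities by no more. For $R\ge2$ our lower bound is an application of randomized rounding with alterations \cite{BKNS}, and the contribution is the matching upper bound. The exponent $1/R$, and the device of giving every $R+1$ paths a common link, appear in the work of Cole, Maggs and Sitaraman on wormhole routing \cite{CMS}. There the buffers are limited, while here they are infinite.

\section{System Model}

\subsection{The Overlay and Its Tunnels}

The physical network is a finite directed graph. Link $e$ has an integer capacity $R_e\ge1$, in packets per slot. Each node is a router or a forwarder. A tunnel is a simple directed path between two routers whose interior nodes are forwarders. The set $\mathcal E$ of tunnels is given, and tunnels may share links arbitrarily.\footnote{We do not require a path between every pair of routers. In our examples the missing pairs can be connected through a single extra link between two extra routers. This adds the capacity of that link to the total throughput and does not affect the conclusions.} We write $\mathrm{In}(i)$ and $\mathrm{Out}(i)$ for the tunnels that end and start at router $i$.

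\subsection{Router Queues}

Time is slotted, and the system is empty at slot $0$. Each session $c$ has a destination router. Its packets are kept only at routers from which the destination can be reached through tunnels. Accordingly, $c$ is \emph{allowed} on a tunnel if the tunnel does not start at the destination and ends at the destination or at such a router. Exogenous arrivals at router $i$ are bounded and i.i.d.\ over slots, with mean $\lambda_i^c$. The router backlog is $Q_i^c(t)$, taken to be zero at the destination. The number of packets inside tunnel $p$ is $F_p(t)$.

A \emph{policy} chooses the packets that routers inject into tunnels, subject to the capacities of the routers' outgoing links. As in \cite{PM}, it may inject dummy packets, which are discarded at the end of the tunnel.

\subsection{Scheduling at the Forwarders}

A packet that crosses a link in slot $t$ is available at the next link in slot $t+1$. Forwarders have infinite buffers and are \emph{work-conserving}: if $k$ packets are available at link $e$, then $\min\{k,R_e\}$ of them cross it. A \emph{discipline} is any rule for choosing these packets. It may depend on the past of the system.

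\section{Problem Formulation and Main Result}

\begin{definition}[Stability]
The system is stable if every router backlog and every tunnel backlog $Z(t)$ satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E[Z(t)]<\infty .
\]
\end{definition}

The \emph{throughput region} $\Lambda^\sigma$ under discipline $\sigma$ is the closure of the set of rates $\blam=(\lambda_i^c)$ for which some policy is stable.

Call a vector $x=(x_p)\ge0$ of tunnel rates \emph{feasible} if
\begin{equation}\label{eq:cap}
\sum_{p\ni e}x_p\le R_e\qquad\text{for every link }e .
\end{equation}
The \emph{flow region} $\Lambda$ consists of the $\blam\ge0$ that admit flows $f_p^c\ge0$ on allowed tunnels such that $x_p=\sum_cf_p^c$ is feasible and, at every router queue,
\begin{equation}\label{eq:cons}
\lambda_i^c+\sum_{p\in\mathrm{In}(i)}f_p^c\le\sum_{p\in\mathrm{Out}(i)}f_p^c .
\end{equation}
For link-disjoint tunnels, the theorem of \cite{PM} says that $\Lambda^\sigma=\Lambda$ for every $\sigma$.

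\begin{definition}[Guaranteed Fraction]
Let $\alpha(d,R)$ be the supremum of the $\alpha\in[0,1]$ such that $\alpha\Lambda\subseteq\Lambda^\sigma$ for every discipline $\sigma$ and every network whose tunnels have at most $d$ links and whose capacities are at least $R$.
\end{definition}

In this definition the policy may be tailored to the network, the discipline and the arrival rates.

\begin{theorem}[Worst-Case Throughput]\label{th:main}
For integers $d\ge2$ and $R\ge1$,
\[
\alpha(d,R)=
\begin{cases}
\Theta(\log d/d), & R=1,\\
\Theta(d^{-1/R}), & R\ge2,
\end{cases}
\]
where the implied constants depend on neither $d$ nor $R$.
\end{theorem}

Section~\ref{sec:policy} gives the lower bounds and Section~\ref{sec:limits} the upper bounds.

\section{The Proposed Routing Policy}\label{sec:policy}

The policy of \cite{PM} keeps the tunnels loaded. Ours empties them regularly, so that the forwarders have no time to build up large bursts.

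Divide time into frames of $K$ slots. A \emph{plan} specifies how many packets enter each tunnel in each slot of a frame, within the capacities of the routers' outgoing links. There are finitely many plans. Let $y_p$ be the total number of packets that a plan sends into tunnel $p$. A plan is \emph{safe} if, started with empty tunnels, it leaves them empty at the end of the frame under every discipline.

\medskip
\noindent\rule{\columnwidth}{0.4pt}

\centerline{\textbf{Frame-Based Backpressure (BP-F) Policy}}

\noindent\rule[0.05in]{\columnwidth}{0.4pt}

\noindent Keep a list of plans, which initially contains all of them. At the start of each frame:
\begin{enumerate}
\item If some tunnel is nonempty, send nothing in this frame.
\item Otherwise, for each tunnel $p$ from $i$ to $j$, let $\Delta_p$ be the maximum of $0$ and the differences $Q_i^c-Q_j^c$ over allowed sessions. Run a listed plan that maximizes $\sum_p\Delta_py_p$. If $\Delta_p>0$, fill tunnel $p$ with packets of one maximizing session that were present at the start of the frame, while they last. All other packets of the plan are dummies.
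\item If the plan leaves a tunnel nonempty at the end of the frame, delete it from the list.
\end{enumerate}
\noindent\rule[0.05in]{\columnwidth}{0.4pt}

BP-F observes only $Q_i^c$ and $F_p$. It is centralized, and its list is exponentially long. We use it to establish what is attainable and make no claim of computational efficiency.

\begin{theorem}[Throughput of BP-F]\label{th:policy}
Suppose that tunnels have at most $d$ links and capacities are at least $R$. Under every discipline, BP-F is stable for all $\blam\in\beta\Lambda$ with $0\le\beta<\alpha$, in each of the following cases:
\begin{itemize}
\item[(a)] $K=3d$ and $\alpha=(2d)^{-1/R}/(3\eu)$;
\item[(b)] $K=3d$, $d\ge4$ and $\alpha=2^{-15}\lfloor\log_4d\rfloor/d$;
\item[(c)] $K\ge d/\epsilon$, $R\ge2\epsilon^{-2}\ln(d/\epsilon)$ and $\alpha=1-3\epsilon$, where $0<\epsilon<1/3$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:policy}.\end{proof}

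The constants are not optimized. Parts (a) and (c) use plans in which no packet ever waits. Part (b) lets queues form and bounds the speed at which delays grow. For $d\ge4$ put
\begin{equation}\label{eq:Jl}
J=\lfloor\log_4d\rfloor,\qquad \ell=\lceil3d/J\rceil ,
\end{equation}
and cut every tunnel into \emph{segments} of $\ell$ consecutive links, the last of which may be shorter. An \emph{$h$-stream} on a tunnel releases one packet in each of the slots $0,h,2h,\dots$ that precede slot $d$. Routers inject the released packets through a work-conserving FIFO queue at each outgoing link, so a finite family of streams defines the injections independently of the discipline.

Fix a stream of the family. Let $\mu_e$ be the number of \emph{other} streams that use link $e$, divided by $R_e$. The stream is \emph{light} if $\sum_{e\in S}\mu_e\le h/8$ for every segment $S$ of its tunnel.

\begin{lemma}[Light Streams Are Safe]\label{lem:light}
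Let $d\ge4$ and let $h$ be an integer with $2\le h\le2^J$. A finite family of $h$-streams, all of them light, defines a safe plan for $K=3d$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:light}.\end{proof}

\section{Limits of Overlay Routing}\label{sec:limits}

\subsection{Arbitrary Work-Conserving Forwarders}

\begin{theorem}[Throughput Collapse]\label{th:collapse}
There is an absolute constant $C$ with the following property. Let $R\ge1$, and let $n\ge\max\{R,2\}$ be a power of two. There is a network with $n$ sessions, each with its own tunnel, such that
\begin{itemize}
\item[(i)] every link has capacity $R$ and lies on at most $R+1$ tunnels;
\item[(ii)] every tunnel has at most $Cn\log n$ links if $R=1$, and at most $(Cn/R)^R$ links if $R\ge2$;
\item[(iii)] under a certain deterministic discipline, for every injection sequence and every $T$, at most $6RT$ packets leave the tunnels in the first $T$ slots.
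\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:collapse}.\end{proof}

The discipline makes the whole network imitate one server of rate $R$ with gated service. It arranges packets into a \emph{train}, which carries $R$ packets per slot in increasing order of tunnel number. Packets that enter while a train is passing cannot overtake it, and they are sorted into the next train. As long as the overlay injects much faster than $R$, each train is at least twice as long as the one before. After logarithmically many doublings, a train is so long that the delay in sending it back across the entrance of the network is negligible. The process can then continue indefinitely in a finite network.

For $R=1$ the discipline needs no coordination among forwarders. One forwarder writes a label on each packet, and all others serve packets in an order determined by the labels (Appendix~\ref{app:collapse}).

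\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bounds follow from Theorem~\ref{th:policy}(b) when $R=1$ and $d\ge4$, and from Theorem~\ref{th:policy}(a) otherwise.

In the network of Theorem~\ref{th:collapse}, the flow region allows rate $1/2$ for every session, by (i). By (iii), a total arrival rate above $6R$ makes the expected backlog grow linearly. Hence $\alpha(d,R)\le12R/n$ whenever the length in (ii) is at most $d$. Take the largest admissible $n$. It is $\Omega(d/\log d)$ if $R=1$, and at least $Rd^{1/R}/(2C)$ if $R\ge2$. If no $n$ is admissible, then $d^{1/R}$ is bounded by an absolute constant, and $\alpha\le1$ suffices.
\end{proof}

\subsection{Strict Priorities}

Strict priority among sessions is one of the disciplines named in \cite{PM}. It too can put part of the flow region out of reach, although the loss that we prove is small.

\begin{theorem}[Loss under Strict Priorities]\label{th:prio}
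There are $\delta>0$ and a unit-capacity network with four sessions and four tunnels, in which each forwarder uses a fixed priority order of the sessions, such that $(\frac13,\frac13,\frac13,\frac13)\in\Lambda$ but every $\blam\in\Lambda^\sigma$ has total rate at most $\frac43-\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:prio}.\end{proof}

\section{Conclusions}

With overlapping tunnels, the throughput region of an overlay depends on the forwarders' discipline, and we have determined its worst-case size up to a constant factor. A policy that promises the whole flow region must therefore assume something about the discipline, as in \cite{RSM}, or about the network. For $R\ge2$, avoiding queues in the tunnels altogether is optimal in order in the worst case.

Our upper bounds say nothing about FIFO. It remains open whether fixed strict priorities can cause an unbounded loss, and what the corresponding bounds are for wireless forwarders.

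\appendices

\section{Proof of Lemma~\ref{lem:light}}\label{app:light}

Fix a discipline. Since the routers' outgoing queues are work-conserving, all links can be treated alike. Consider a stream with links $e_0,e_1,\dots$. Number its crossings of $e_i$ chronologically from $0$, and let $T(k,i)$ be the slot of crossing $k$. Put $T(k,-1)=kh-1$. Define the \emph{lag} of the crossing by
\[
D(k,i)=T(k,i)-kh-i .
\]
Then $D(k,-1)=0$. All lags are nonnegative, because $T(k,i)>T(k,i-1)$.

\emph{One link.} Fix a crossing of $e=e_i$ in slot $T=T(k,i)$. Let $Y$ bound the lags of all crossings, by all streams, before slot $T$. Let $b$ be the smallest slot such that the stream has a packet available at $e$ in every slot of $[b,T]$. Let $k_0\le k$ be the number of its crossings of $e$ before slot $b$. By the minimality of $b$, we have $T(k_0,i-1)=b-1$. Write $r=k-k_0$.

The stream uses $e$ in at most $r$ slots of $[b,T)$. In each of the remaining slots, say $B$ of them, other streams send $R_e$ packets across $e$. Their lags lie in $[0,Y]$, so each of them crosses $e$ at most $(T-b+Y)/h+1$ times during $[b,T)$. Since $T-b\le B+r$,
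\[
B\le\frac{\mu_e}{h}\,(B+r+Y+h).
\]
As $\mu_e/h\le1/8$, this gives $B\le r+2\mu_e(Y+h)/h$. Using $h\ge2$, we obtain
\begin{align}
D(k,i)-D(k_0,i-1)&=T-b-rh\le B+r-rh\notag\\
&\le2\mu_e(Y+h)/h.\label{eq:step}
\end{align}

\emph{Growth of the lag.} Let $Y_s$ be the largest lag of a crossing before slot $s\ell$, or $0$ if there is none. Start from a crossing in $[s\ell,(s+1)\ell)$ and apply \eqref{eq:step} repeatedly with $Y=Y_{s+1}$. Each application moves to the preceding link and to an earlier slot. After at most $\ell$ applications we reach $i=-1$ or a slot before $s\ell$. The links involved lie in at most two segments, so their $\mu_e$ sum to at most $h/4$. Therefore
\[
Y_{s+1}\le Y_s+(Y_{s+1}+h)/2,
\]
that is, $Y_{s+1}+h\le2(Y_s+h)$. Since $Y_0=0$, we get $Y_J<2^Jh\le4^J\le d$.

We have $J\ell\ge3d$, and a crossing in slot $3d-1$ would have lag at least $3d-1-2(d-1)>d$. So no link is used in that slot. All packets have been released by then, and by work conservation none remains. \hfill$\square$

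\section{Proof of Theorem~\ref{th:policy}}\label{app:policy}

We show that for every feasible $x$ there is a random safe plan with
\begin{equation}\label{eq:goal}
\E[y_p]\ge\alpha Kx_p\qquad\text{for all }p .
\end{equation}
A drift argument then gives stability.

Both constructions place an independent Poisson number $N_p$ of streams, with mean $\theta x_p$, on each tunnel $p$. They then keep or remove each stream according to the other streams that were placed. For any bounded function $\varphi$, the Poisson probabilities give
\[
\E[N_p\,\varphi(N-\mathbf 1_p)]=\theta x_p\,\E[\varphi(N)],
\]
where $\mathbf 1_p$ is a unit vector. Hence the expected number of streams kept on $p$ is $\theta x_p$ times the probability that one additional stream on $p$ would be kept.

\subsection{Plans without Queues}

Let $0<\theta<1$. Here a stream injects one packet in each of the first $K-d$ slots. Keep it if each of its links $e$ is used by fewer than $R_e$ other streams. No link then carries more than $R_e$ kept streams, so no packet waits and the plan is safe.

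By \eqref{eq:cap} and the Chernoff bound, at least $R_e$ streams are placed on $e$ with probability at most $(\theta\eu^{1-\theta})^{R_e}\le(\theta\eu^{1-\theta})^R$. Thus
\[
\E[y_p]\ge\theta\bigl(1-d(\theta\eu^{1-\theta})^R\bigr)(1-d/K)\,Kx_p .
\]
For (a), take $\theta=(2d)^{-1/R}/\eu$. The two factors in parentheses are at least $1/2$ and $2/3$. For (c), take $\theta=1-\epsilon$, so that $\theta\eu^{1-\theta}\le\eu^{-\epsilon^2/2}$. Both factors are then at least $1-\epsilon$. In each case \eqref{eq:goal} follows.

\subsection{Plans with Queues}

For (b), choose $h$ uniformly from $\{2,4,\dots,2^J\}$ and put $\theta=h/(1024\ell)$. Place $h$-streams and keep the light ones. They remain light when the others are removed, so the plan is safe by Lemma~\ref{lem:light}.

Consider an additional stream on $p$ and a segment $S$ of $p$. Put $w_q=\sum_{e\in S\cap q}1/R_e$ for each tunnel $q$. Then $\sum_{e\in S}\mu_e=\sum_qN_qw_q$, and \eqref{eq:cap} gives $\sum_qx_qw_q\le|S|\le\ell$.

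Condition on $h$. The probability that $N_q>0$ for some $q$ with $w_q>h$ is at most $\theta\sum_{w_q>h}x_q$. The sum $\sum_{w_q\le h}N_qw_q$ has mean at most $\theta\ell\le h/16$ and variance $\theta\sum_{w_q\le h}x_qw_q^2$. By Chebyshev's inequality, $S$ violates the lightness condition with probability at most
\[
256\,\theta\sum_qx_q\min\Bigl\{1,\frac{w_q^2}{h^2}\Bigr\}
=\frac1{4\ell}\sum_qx_q\min\Bigl\{h,\frac{w_q^2}{h}\Bigr\}.
\]
The sum of $\min\{h,w^2/h\}$ over all powers of two $h$ is at most $4w$. So after averaging over $h$, this probability is at most $|S|/(\ell J)$. Summing over the segments of $p$, the stream fails to be light with probability at most $d/(\ell J)\le1/3$.

A stream carries at least $d/h$ packets, and $\theta d/h$ does not depend on $h$. Since $\ell\le4d/J$,
\[
\E[y_p]\ge\frac23\cdot\frac{x_pd}{1024\,\ell}\ge\frac{x_pJ}{6144}\ge\alpha Kx_p .
\]

\subsection{Completing the Proof}

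The remaining argument is the usual quadratic drift analysis \cite{TE,GNT}. Call a frame \emph{regular} if the tunnels are empty at its start and at its end. An irregular frame that starts with empty tunnels deletes a plan. It is followed by a bounded number of idle frames, because some packet moves in every slot until the tunnels are empty. So on every sample path there are at most $N_0$ irregular frames, for a constant $N_0$. The tunnels never hold more than the packets of one plan.

The region $\Lambda$ is convex and contains a vector that is positive at every router queue. Since $\blam/\alpha\in(\beta/\alpha)\Lambda$, there is $\eta>0$ with $\blam/\alpha+\eta\mathbf 1\in\Lambda$. Let $x$ be the tunnel rates of a corresponding flow. Safe plans are never deleted. Hence, by \eqref{eq:goal} and \eqref{eq:cons}, the chosen plan satisfies
\[
\sum_p\Delta_py_p\ge\alpha K\sum_p\Delta_px_p\ge K\sum_{i,c}Q_i^c(\lambda_i^c+\alpha\eta).
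\]
Let $V_k=\frac12\sum_{i,c}(Q_i^c)^2$, with backlogs taken at the start of frame $k$, and let $A_i^c$ be the arrivals in that frame. In a regular frame every injected packet reaches the end of its tunnel. The new backlog is thus at most $(Q_i^c-\text{out})^++\text{in}+A_i^c$, where out and in are the plan totals assigned to session $c$ on $\mathrm{Out}(i)$ and $\mathrm{In}(i)$. Squaring and summing gives
\[
V_{k+1}-V_k\le B_1+\sum_{i,c}Q_i^c\bigl(A_i^c-K\lambda_i^c-K\alpha\eta\bigr)
\]
for a constant $B_1$. In an irregular frame the same bound holds with an extra term $B_2(k+1)$, because backlogs change by a bounded amount per frame. Summing over $k<N$ and taking expectations,
\[
K\alpha\eta\sum_{k<N}\sum_{i,c}\E[Q_i^c(kK)]\le(B_1+N_0B_2)N .
\]
Backlogs change by a bounded amount within a frame, so the system is stable. \hfill$\square$

\section{Proof of Theorem~\ref{th:collapse}}\label{app:collapse}

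\subsection{The Network}

Number the tunnels $1,\dots,n$. For $j\ge0$, cut $\{1,\dots,n\}$ into $\min\{2^j,n\}$ intervals of equal size $n_j$, called \emph{$j$-cells}. A \emph{$j$-word} is a multiset of $R$ tunnels from one $j$-cell. A \emph{$j$-block} has one link $(U,g)$ for each $j$-word $U$ and each tunnel $g$. This link \emph{involves} $g$ and the members of $U$. Its \emph{weight} is $g$ plus the sum of the members of $U$. For $R=1$ the links are simply ordered pairs of tunnels, and cells play no role.

Let $M_j=\binom{n_j+R-2}{R-1}$, the number of multisets of $R-1$ tunnels from a given $j$-cell. At most $2M_j$ links of a given weight involve a given tunnel $f$. Indeed, if $g=f$, then the sum of $U$ is known. It determines the cell, and $U$ is determined by its $R-1$ smallest members. If $f\in U$, the other members of $U$ determine the link.

For each weight, a greedy coloring with $2(R+1)M_j$ colors therefore separates all links that involve a common tunnel. Order the links by weight and then by color. This assigns them \emph{positions} in $\{1,\dots,L_j\}$, where
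\[
L_j=2(R+1)^2nM_j
\]
is the \emph{length} of the block. Larger weights get larger positions, and links that involve a common tunnel get distinct positions.

Put $a=\lceil\log_2(nL_0)\rceil$ and $m=2a+6$. The network contains the sequence of blocks
\[
\Hb_0,\ \Sb_0,\ \Hb_1,\ \Sb_1,\ \dots,\ \Hb_m,\ \Sb_m .
\]
The \emph{sorting block} $\Sb_j$ is a $j$-block. For $j\ge1$, the \emph{holding block} $\Hb_j$ is a $(j-1)$-block. The \emph{gate} $\Hb_0$ is an $m$-block, and all the other blocks form the \emph{core}. Every block link has its own two end forwarders. Its \emph{depth} is three times the sum of its position and the lengths of all earlier blocks. Put $P=6\sum_{j=0}^mL_j$, which is three times the total length of the blocks.

Tunnel $f$ starts at its own source router, with a link to a common forwarder $z$. It then visits the following links, in order of depth within each part:
\begin{enumerate}
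\item the \emph{entry pass}: all gate links $(U,f)$;
\item all core links that involve $f$;
\item the \emph{return pass}: all gate links $(U,g)$ with $f\in U$ and $g\ne f$.
\end{enumerate}
A last link leads to its own destination router. We join these links by private paths through new forwarders. Their lengths are chosen so that a block link of depth $k$ is preceded on the tunnel by exactly $k$ links, or by $k+P$ links on the return pass. All capacities are $R$. Each tunnel is a simple path, and (i) holds.

Since $L_j\le L_0$, we have $n(P+1)\le7(m+1)2^a$. The choice of $m$ then gives
\begin{equation}\label{eq:m}
n(P+1)\le2^{m-1}.
\end{equation}

A tunnel has at most $P+3L_m+2\le2P$ links. If $R=1$, then $L_j=8n$ and $m=O(\log n)$, which gives (ii). If $R\ge2$, put $\kappa=n/R\ge1$. Then
\[
M_j\le\bigl(\eu(1+2^{1-j}\kappa)\bigr)^{R-1}\le\eu^{R-1}(3\kappa)^{R-2}(1+2^{1-j}\kappa).
\]
Thus $m=O(R\log2\kappa)=O(R\kappa)$, and
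\[
P\le12(R+1)^2R\kappa\,\eu^{R-1}(3\kappa)^{R-2}(m+1+4\kappa).
\]
This is $O(R^4(3\eu\kappa)^R)$, which again gives (ii).

A private link after $z$ is fed by a single link of the same capacity, so packets wait only at block links. When a block link of depth $k$ is crossed in slot $t$, we say that it is crossed at \emph{clock} $t-k$. A packet injected in slot $t$ is available at its first block link at clock $t$. After a crossing at clock $u$, it is available at its next block link at the same clock $u$. The only exception is the first link of the return pass, where it is available at clock $u+P$.

\subsection{The Discipline}

The discipline divides the slots into \emph{rounds} and \emph{gaps}. A round consists of consecutive \emph{windows} $W_j=(t_{j-1},t_j]$, starting with $j=0$ and ending at $j=m$ or earlier. We write $w=|W_0|$. A round is \emph{fresh}, with $w=1$, or \emph{continued}. The first round is fresh and starts at slot $0$.

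A packet is \emph{live} until it \emph{expires}. Expiry only lowers its priority; no packet is dropped. Every block link serves live packets before expired ones. Among live packets it prefers the earlier window of injection, then the smaller tunnel, then the earlier injection. A fixed order of the packets resolves the remaining ties, including those among expired packets. Windows and expiry are defined by the following rules.

\begin{itemize}
\item[(E1)] Packets injected in a gap, or in the last $w$ slots of $W_m$, are \emph{guard packets}. They expire at once.
\item[(E2)] Packets of $W_0$ that finish the entry pass at a clock before $t_0$ are \emph{escapees}. They expire on finishing it.
\item[(E3)] The other packets injected in $W_j$ are its \emph{candidates}. If there are fewer than $3R|W_j|$, the window \emph{fails}. All its candidates are then expired from clock $t_j$ on, and a fresh round starts at slot $t_j+1$.
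\item[(E4)] Otherwise the window \emph{succeeds}. In each $j$-cell, the fewest candidates of lowest priority needed to leave a multiple of $R$ are expired from clock $t_j$ on. The remaining candidates form the \emph{batch} $B_j$. Put $b_j=|B_j|/R$.
\item[(E5)] After a success with $j<m$, the next window has $b_j$ slots, and the packets of $B_j$ expire on leaving the core. After a success with $j=m$, there is a gap of $P$ slots and then a continued round whose first window has $b_m$ slots. The packets of $B_m$ never expire.
\end{itemize}

Rule (E4) removes fewer than $R2^j$ candidates. So $b_j\ge2|W_j|$ whenever $|W_j|\ge2^j$, and by induction
\begin{equation}\label{eq:double}
|W_j|\ge2^jw .
\end{equation}
By induction on the clock, and then on the depth, all crossings at clock $u$ are determined by the injections up to slot $u$. These crossings take place after slot $u$. The rules therefore define a causal, deterministic, work-conserving discipline.

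\subsection{Trains}

List a batch $B_j$ in order of priority and cut it into groups of $R$ packets. Give the groups the \emph{due times} $t_j,\dots,t_j+b_j-1$. The next window ends no earlier than $t_j+b_j$, so different batches have disjoint due times.

Let $U_u$ be the multiset of tunnels of the group due at $u$. By (E4) it is a $j$-word. If $u<v$ are due times of the same batch, no member of $U_u$ exceeds any member of $U_v$.

\begin{lemma}[Meeting a Train]\label{lem:meet}
Let $I$ be a nonempty interval of due times of $B_j$, and let $s$ be an integer. Suppose that a packet of tunnel $g$ crosses all the links $(U_u,g)$, $u\in I$, of a $j$-block at clocks in $I+s$. Then for some $u\in I$ it crosses $(U_u,g)$ at clock $u+s$.
\end{lemma}
\begin{proof}
Let $\psi(u)+s$ be the clock at which it crosses $(U_u,g)$. If $u<v$, then either $U_u=U_v$ or $U_u$ has the smaller sum. Hence $\psi$ is a nondecreasing map from $I$ to itself. The smallest $u$ with $\psi(u)\le u$ is a fixed point.
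\end{proof}

\begin{lemma}[Trains Run on Time]\label{lem:train}
The following hold for every window $W_j$ of every round.
\begin{itemize}
\item[(a)] No candidate reaches $\Sb_j$ before clock $t_j$.
\item[(b)] If the window succeeds, a packet of $B_j$ in tunnel $g$ with due time $u$ crosses the link $(U_u,g)$ of $\Sb_j$, and all its later core links, at clock $u$.
\item[(c)] If moreover $j=m$, that packet makes its whole return pass at clock $u+P$.
\end{itemize}
\end{lemma}
\begin{proof}
We use induction over the windows in chronological order. The expiry rules and the induction hypothesis imply:
\begin{itemize}
\item[$(*)$] From clock $t_j$ on, no live packet of an earlier window is present at a block link.
\end{itemize}
Indeed, a packet outside a batch has expired by the end of its own window. A batch makes its last live crossing before the end of the next window.

\emph{Proof of (a).} For $j=0$ this is the definition of a candidate. Let $j\ge1$, and suppose that a candidate in tunnel $g$ leaves $\Hb_j$ before clock $t_j$. It then crosses that block during $[t_{j-1},t_j)$, the interval of due times of $B_{j-1}$. By Lemma~\ref{lem:meet}, it crosses some link $(U_u,g)$ of $\Hb_j$ at clock $u$. By (b) for $B_{j-1}$, the $R$ packets due at $u$ cross the same link at the same clock. This exceeds its capacity.

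\emph{Clearing the gate.} Let $j=m$. We claim that a packet injected in a slot $\tau\in(t_{-1},t_m-w]$ has expired or finished its entry pass by clock $\tau+w$.

Note that $\tau+w\in(t_0,t_m]$. At these clocks no live packet is on a return pass. For earlier rounds this is $(*)$ applied to $W_0$. In the present round, (a) and the expiry rules show that only packets of $B_m$ can be live on a return pass, and only from clock $t_m+P$ on. The entry passes of different tunnels share no link, and live packets of one tunnel are served in order of injection. By induction on $\tau$, the live packets injected into a tunnel in slot $\tau$ have top priority on their entry pass at clock $\tau+w$. There are at most $R$ of them, so they finish it by then. This proves the claim. By (E1), all of $B_m$ has finished the entry pass by clock $t_m$.

\emph{Proof of (b).} We use induction on the due time $u$. First we show that the group due at $u$ is not late. It has been injected by slot $t_j\le u$. By $(*)$, at clock $u$ only earlier groups of $B_j$ can outrank it, and they have left the core. If $j<m$, they have expired. If $j=m$, they use only gate links, and the group has already finished its entry pass. So at clock $u$ the group has the $R$ highest priorities on all its remaining links up to the end of the core. It leaves the core by clock $u$.

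Next we show that it is not early. Suppose that a member in tunnel $g$ crosses the link $(U_u,g)$ of $\Sb_j$ before clock $u$. By (a), the interval $I=[t_j,u)$ is nonempty, and the packet crosses all links $(U_v,g)$, $v\in I$, at clocks in $I$. By Lemma~\ref{lem:meet}, it crosses some $(U_v,g)$ at clock $v$. Every packet due at $v$ belongs to a tunnel $f\le g$, so the link $(U_v,g)$ lies on its path at or after $(U_v,f)$. By induction, all $R$ of these packets cross it at clock $v$. This again exceeds the capacity. The two bounds together prove (b).

\emph{Proof of (c).} The group due at $u$ reaches the return pass at clock $u+P$. By induction, earlier groups completed it at earlier clocks. By $(*)$, no other packet outranks the group, so it passes without waiting.
\end{proof}

\subsection{Completing the Proof}

Consider the packets that leave the tunnels in the first $T$ slots. All their crossings have clocks in $[0,T)$. They are of four kinds.

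\emph{Batch packets.} By Lemma~\ref{lem:train}(b), their due times are less than $T$. At most $R$ packets share a due time, so there are at most $RT$ of them.

\emph{Candidates expired by (E3) or (E4).} A window $W_j$ has fewer than $3R|W_j|$ of these. By Lemma~\ref{lem:train}(a), it contributes only if $t_j<T$. The total is at most $3RT$.

\emph{Guard packets.} By \eqref{eq:m} and \eqref{eq:double}, a round and the gap after it have at most
\[
nR(w+P)\le R\,2^{m-1}w\le R|W_{m-1}|
\]
guard packets. All are injected after $W_{m-1}$ has ended. The total is at most $RT$.

\emph{Escapees.} A fresh round has none. In a continued round, $[t_{-1},t_0)=I+P$, where $I$ is the interval of due times of the previous batch $B_m$. By Lemma~\ref{lem:meet}, an escapee in tunnel $g$ crosses some gate link $(U_u,g)$ at clock $u+P$, with $u\in I$. Charge it to $u$. By Lemma~\ref{lem:train}(c), at that clock the link also carries every packet due at $u$ that is not in tunnel $g$. Its remaining capacity is the multiplicity of $g$ in $U_u$. Summing over $g$, at most $R$ escapees are charged to each due time $u<T$. The total is at most $RT$.

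The four bounds add up to $6RT$, which proves (iii). \hfill$\square$

\emph{Implementation by labels for $R=1$.} In this case (E4) expires nothing. The expiry in (E3) can be replaced by ranking live packets first by the number of failures before their injection, with more failures preferred. This does not change the motion of any packet while it is live in the original sense, so the proof still applies. Whether a packet escapes depends only on injections up to its own. The forwarder $z$ sees all injections. It can therefore label each packet with its rank and the place where it expires, and the other forwarders need only compare labels.

\section{Proof of Theorem~\ref{th:prio}}\label{app:prio}

The network is a packet version of that of \cite{KS,RS}. It has two node-disjoint paths of two links each, $A_1A_2$ and $B_1B_2$. The tunnels are
\begin{align*}
f_1&:\ A_1,[2],B_1,B_2, & g_1&:\ B_1,[3],A_1,A_2,\\
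f_2&:\ A_2,[1],B_1,B_2, & g_2&:\ B_2,[2],A_1,A_2,
\end{align*}
where $[k]$ is a private path of $k$ links. Each tunnel has its own session and its own end routers, attached by private links. The priority order is $g_1,g_2,f_1,f_2$ on the links $A_i$ and $f_1,f_2,g_1,g_2$ on the links $B_i$. Each shared link lies on three tunnels, so $(\frac13,\frac13,\frac13,\frac13)\in\Lambda$.

Fix any injection sequence. Let $X(t)$ indicate that an $f$-packet crosses $B_1$ in slot $t$, and let $Y(t)$ indicate that a $g$-packet crosses $A_1$. Both are $0$ for $t<0$. Such a packet crosses $B_2$ or $A_2$, respectively, in slot $t+1$. Consequently, in slot $t$,
\begin{itemize}
\item at most $2(1-Y(t-3))$ $f$-packets become available at $B_1$;
\item at most $2(1-X(t-4))$ $g$-packets become available at $A_1$.
\end{itemize}
Call the slot \emph{tight} if both bounds are attained. Let $x(t)$ be the number of $f$-packets left at $B_1$ after slot $t$, and $y(t)$ the number of $g$-packets left at $A_1$. Each changes by at most one per slot. The backlog $x$ can increase in slot $t$ only if $Y(t-3)=0$, and in a tight slot it then does. The same holds for $y$ and $X(t-4)$.

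\emph{Step 1: no periodic two-sided trajectory has only tight slots.} Suppose there is one. If $X\equiv1$, no $g$-packet arrives at $A_1$. Then $Y\equiv0$ and $x$ increases forever, which is impossible. Likewise $Y\not\equiv1$. So the largest value $M$ of $x$ and $y$ is at least $1$.

Suppose $x(t)=M$. Then $X=1$ on $[t-M+1,t+M]$, so no $g$-packet arrives during $[t-M+5,t+M+4]$. With $v=y(t-M+4)$, we get $Y=0$ in the last $2M-v$ slots of that interval. Hence
\[
M\ge x(t+M+7)\ge2M-v\ge M .
\]
Thus $x(t+M+7)=M$ and $y(t-M+4)=M$. In the same way, $y(t)=M$ implies $x(t-M+3)=M$.

The set $\{t:x(t)=M\}$ is therefore nonempty and closed under adding $M+7$ and $7-2M$. Being periodic, it is invariant under shifts by $\gamma=\gcd(M+7,3M)$. For no $M\ge1$ does $3M$ divide $M+7$, so $\gamma\le3M/2$. The intervals $[t-M+1,t+M]$ around the points of this set then cover all slots. This gives $X\equiv1$, a contradiction.

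\emph{Step 2: a large backlog excludes the other group.} Return to the actual trajectory, and suppose $x(t)\ge8$. Let $s\le t$ be the last slot in which $x$ increased. Then $X=1$ on $[s-7,t]$, so no $g$-packet arrives during $[s-3,t]$. Also $Y(s-3)=0$, and hence $Y=0$ throughout $[s-3,t]$. In particular $Y(t)=0$, and $x$ increases again if slot $t+1$ is tight. The same argument, with the interval $[s-4,t]$, applies when $y(t)\ge8$.

\emph{Step 3: counting.} By Step 2, in a run of consecutive tight slots those with $x,y\le7$ come first, and only they can have $X=Y=1$. During the run, the state
\[
\bigl(x(t),y(t),X(t-3),\dots,X(t),Y(t-2),\dots,Y(t)\bigr)
\]
determines its successor. By Step 1 no state repeats. So the run has at most $8^2\cdot2^7=2^{13}$ slots with $X=Y=1$.

Let $N=\sum_{t<T}(X(t)+Y(t))$, which bounds the number of packets delivered in the first $T$ slots. Let $\omega$ be the number of those slots that are not tight. With $H=2^{13}+1$, we have
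\[
N\le T+H(\omega+1).
\]
The two arrival bounds sum to at most $4T-2N+14$ over these slots, and at least $N$ packets do arrive. Hence $\omega\le4T-3N+14$. Combining the two inequalities,
\[
N\le\frac{1+4H}{1+3H}\,T+5 .
\]
The coefficient of $T$ is less than $4/3$. Any larger total arrival rate makes the expected backlog grow linearly, under every policy. \hfill$\square$

\end{document}
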